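# Regularity of optimal controls for Caputo fractional optimal control problems under cyclic monotonicity or a nondegenerate Goh condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bolza problem of Bergounioux and Bourdin, with a Caputo state equation of order $0<\alpha<1$, an arbitrary control set, mixed initial/final constraints and $\mathcal C^3$ data. Without any normality assumption, the multiplier of the Pontryagin maximum principle can be chosen so that the second variation under changes of time has finite index. We deduce that a bounded measurable optimal control satisfies $\int|u(t+\tau)-u(t)|^2dt=O(|\tau|)$ near every interior time where, for this multiplier, one of two conditions holds. The first is a strict cyclic monotonicity condition, and allows any control set. The second concerns control-affine problems on a cube and involves no sign: the Goh–Legendre matrix must be symmetric, with nonzero principal minors. In both cases a control with finitely many values switches finitely often near that time. Both theorems are false for $\alpha=1$. For $\alpha\le1/10$ we construct an extremal which satisfies the first condition, violates the estimate, and has switching times accumulating on a Cantor set.

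**Key words.** Optimal control; Caputo derivative; regularity; chattering; bang-bang controls; second variation; Goh condition.

**AMS subject classifications.** 49N60; 49K15; 49K30; 34A08; 26A33.

## 1. Introduction.

Existence theorems produce optimal controls that are only measurable. The use of the Pontryagin Maximum Principle (PMP), by hand or numerically, generally presupposes a finite concatenation of arcs. For ordinary differential equations this gap is real. Optimal controls may switch infinitely often, and this Fuller phenomenon persists under perturbation [11, 17]. With smooth data, any measurable control can be optimal [15]. Positive results rest on Lie brackets [14, 5] and on second variations with respect to switching times [1].

### 1.1. Regularity of controls in a fractional context.

First-order fractional theory is well developed. After Kamocki [10], Bergounioux and Bourdin [4] proved an existence theorem and a PMP with general terminal constraints, and Lin and Yong [12] treated singular Volterra equations. Second-order conditions are given in [6, 9], and time-optimal control of linear systems is studied in [13]. These works do not bound the oscillations or the number of switchings of an optimal control of a nonlinear system.

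The classical tools do not transfer. Switching functions are only Hölder continuous, so they cannot be differentiated to produce brackets. Nor can one vary the switching times of a control that is not known to have any.

### 1.2. Contributions of the present paper.

We show that memory itself regularizes optimal controls. For $\mathcal C^3$ data, and with all the constraints of [4], we prove:

(i) a PMP whose multiplier satisfies an additional index condition, which makes sense for measurable controls and arbitrary control sets (Theorem 3.1);

(ii) the interior estimate $\|u(\cdot+\tau)-u\|_{\mathrm L^2}^2=O(|\tau|)$ under strict cyclic monotonicity, however many control values maximize the Hamiltonian simultaneously (Theorem 3.2);

(iii) the same estimate for control-affine problems on a cube whose Goh–Legendre matrix is symmetric with nonzero principal minors, whatever its signature and with singular arcs allowed (Theorem 3.3);

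(iv) for $\alpha\le1/10$, an example showing that (ii) does not follow from the PMP (Proposition 4.1).

Here is the heuristic behind the proof. Let $f$ be the dynamics and $\lambda=\partial_xH$, and suppose that both are step functions with jumps $[f]_i$, $[\lambda]_i$ at times $t_i$. If each $t_i$ is moved by $\xi(t_i)$, the leading part of the second variation is proportional to
$$-\sum_{i<l}(t_l-t_i)^{\alpha-1}\big(\xi(t_l)-\xi(t_i)\big)^2\langle[\lambda]_l,[f]_i\rangle .$$
Take for $\xi$ a fractional Brownian motion of Hurst index $(1-\alpha)/2$. In expectation its increments cancel the kernel, and the sum telescopes to $\sum_i\langle\lambda(t_i+),[f]_i\rangle+O(1)$. Optimality bounds this sum over jumps from above. The appendix turns this computation into a proof for measurable controls.

Index conditions without normality, and their derivation by penalization, are classical for ordinary systems [2, 3]. The closest precedent for (ii) and (iii) is the BV estimate of Cinti, Serra and Valdinoci [7] for stable nonlocal minimal surfaces, which also extracts regularity from deformations of the independent variable. Their argument compares unions and intersections of sets, an order structure that is absent here.

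### 1.3. Organization of the paper.

Section 2 fixes notation. Section 3 states the results, Section 4 gives two examples, and Section 5 lists what remains open. The proofs are in Appendices A and B.

## 2. Basics on fractional calculus.

Fix $T>0$ and $0<\alpha<1$. For $\beta>0$ let $k_\beta(t)=t^{\beta-1}/\Gamma(\beta)$ if $t>0$, and $k_\beta(t)=0$ otherwise. Put $k=k_\alpha$. Functions on $[0,T]$ are extended by zero, and
$$\mathrm I_+g(t)=\int k(t-r)g(r)\,dr,\qquad \mathrm I_-g(r)=\int k(t-r)g(t)\,dt .$$
For bounded $g$, the equation ${}_{\rm c}\mathrm D^\alpha_{0+}[x]=g$ means $x=x(0)+\mathrm I_+g$. We write $\delta_\tau g=g(\cdot+\tau)-g$ and $\langle\zeta\rangle=1+|\zeta|$. The letters $C,c$ denote positive constants. We use the following standard facts.

* If $g$ is integrable, and locally bounded on an open interval, then $\mathrm I_\pm g$ is locally $\alpha$-Hölder there. This remains true if $k(t-r)$ is multiplied by a smooth function of $(t,r)$.
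* If $y,g\ge0$ are integrable and $y\le g+C\,\mathrm I_+y$ on $[0,T]$, then $y\le g+C'\,\mathrm I_+g$ (fractional Gronwall lemma [16]).
* The operators $\mathrm I_\pm$ have Fourier multipliers $(\pm i\zeta)^{-\alpha}$. If $k$ is smoothly cut off beyond $T$, its Fourier transform $K$ satisfies $|K|\le C\langle\zeta\rangle^{-\alpha}$ and $|K'|\le C\langle\zeta\rangle^{-1-\alpha}$.

For $0\le a<1$ and an open interval $I$, let $\mathcal B^a(I)$ be the set of locally bounded $g$ such that $\|\delta_\tau g\|_{\mathrm L^2(J)}=O(|\tau|^a)$ for every compact $J\subset I$. This class is stable under locally Lipschitz maps. For compactly supported $g$, the estimate is equivalent to $\int_{|\zeta|>R}|\hat g|^2=O(R^{-2a})$. Using a cutoff and the bound on $K$, it follows that $\mathrm I_\pm$ sends integrable elements of $\mathcal B^a(I)$ into $\mathcal B^{a+s}(I)$ whenever $0<s\le\alpha$ and $a+s<1$.

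## 3. Main results and comments.

### 3.1. Framework, terminology and assumptions.

Let $\beta>0$. We consider
$$\text{(OCP)}\quad\begin{cases}\text{minimize}&\varphi(x(0),x(T))+\displaystyle\int_0^Tk_\beta(T-t)F(x(t),u(t),t)\,dt,\\ \text{subject to}&{}_{\rm c}\mathrm D^\alpha_{0+}[x](t)=f(x(t),u(t),t)\quad\text{a.e.},\\ &g(x(0),x(T))\in\mathrm C,\\ &u\in\mathrm L^\infty,\quad u(t)\in\mathrm U\quad\text{a.e.}\end{cases}$$
Here $x(t)\in\mathbb R^n$, the set $\mathrm U\subset\mathbb R^m$ is arbitrary, $\mathrm C\subset\mathbb R^j$ is closed and convex, and $f,F,\varphi,g$ are of class $\mathcal C^3$. We fix an optimal solution $(x^*,u^*)$.

Given $(p^0,\Psi)\in\mathbb R\times\mathbb R^j$, put $\ell=p^0\varphi+\langle\Psi,g\rangle$ and
$$\mathcal L=\ell(x(0),x(T))+p^0\int_0^Tk_\beta(T-t)F\,dt .$$
With $z=(x,p,t)$, the Hamiltonian is
$$H(z,u)=\langle p,f(x,u,t)\rangle+p^0k_\beta(T-t)F(x,u,t).$$
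We also write $f(z,u)$ for $f(x,u,t)$. The adjoint vector is the unique integrable solution of
$$p=k(T-\cdot)\,\eta+\mathrm I_-\lambda,\qquad \eta=\partial_2\ell(x^*(0),x^*(T)),\qquad \lambda(t)=\partial_xH(z(t),u^*(t)),\tag{3.1}$$
where $z(t)=(x^*(t),p(t),t)$. This is the integral form of the adjoint equation and of the final transversality condition of [4]. The function $z$ is locally $\alpha$-Hölder on $[0,T)$.

### 3.2. A Pontryagin maximum principle with an index condition.

For $\xi\in\mathcal C_c^\infty(0,T)$ and small $b\in\mathbb R$, the control $u^*\circ(\mathrm{id}+b\xi)^{-1}$ has values in $\mathrm U$. Let $\mathcal L(b)$ be the value of $\mathcal L$ for this control and the initial state $x^*(0)$. We shall see that $\mathcal L(b)$ is of class $\mathcal C^2$, although $u^*$ is only measurable, and that
$$Q(\xi):=\mathcal L''(0)$$
is a quadratic form.

**Theorem 3.1.** *There exists $(p^0,\Psi)\ne0$, with $p^0\le0$ and $-\Psi$ normal to $\mathrm C$ at $g(x^*(0),x^*(T))$, such that:*

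(i) *$u^*(t)$ maximizes $H(z(t),\cdot)$ over $\mathrm U$ for almost every $t$;*

(ii) *$\eta+\int_0^T\lambda\,dt=-\partial_1\ell(x^*(0),x^*(T))$;*

(iii) *every subspace on which $Q$ is positive definite has dimension at most $j+1$.*

Items (i) and (ii) are the conditions of [4, Theorem 3.12]. From now on, $(p^0,\Psi)$ is any multiplier given by Theorem 3.1. It may be abnormal.

### 3.3. Regularity theorems.

Let $t_0\in(0,T)$. Both theorems conclude that, on some neighborhood $J$ of $t_0$,
$$\int_J|u^*(t+\tau)-u^*(t)|^2\,dt\le C|\tau|\qquad\text{for all small }\tau.\tag{3.2}$$

**Theorem 3.2 (arbitrary control sets).** *Let $I$ be a neighborhood of $t_0$ and let $V$ be a set such that $u^*(t)\in V$ for almost every $t\in I$. Assume that there are $c>0$ and a $\mathcal C^2$ function $\Pi$ such that*
$$\langle\partial_xH(z,v'),f(z,v')-f(z,v)\rangle\ \ge\ \Pi(z,v')-\Pi(z,v)+c|v'-v|^2\tag{C}$$
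*for all $v,v'\in V$ and all $z=z(t)$, $t\in I$. Then (3.2) holds.*

Condition (C) is a strict form of cyclic monotonicity of the set of pairs $(f,\partial_xH)$, since the terms in $\Pi$ cancel along any cycle of control values.

Now assume that $\mathrm U=[-1,1]^m$ and that $f$ and $F$ are affine in $u$. Write $f=f_0+\sum u_if_i$ and $H=H_0+\sum u_iH_i$. The switching functions and the *Goh–Legendre matrix* are
$$\sigma_i(t)=H_i(z(t)),\qquad B_{il}(t)=\langle\partial_xH_i,f_l\rangle(z(t)).$$
An index $i$ is *active* if $\sigma_i(t_0)=0$. We restrict $B$ to the active indices.

**Theorem 3.3 (no sign condition).** *In this control-affine setting, assume that $B(t)$ is symmetric for $t$ near $t_0$ and that all principal minors of $B(t_0)$ are nonzero. Then (3.2) holds.*

**Corollary 3.4 (absence of chattering).**

(i) *Under the assumptions of either theorem, the squares of the jumps of $u^*$ near $t_0$ have a finite sum. Any component of $u^*$ that takes finitely many values is, near $t_0$, almost everywhere equal to a step function with finitely many switchings.*

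(ii) *Let $\mathrm U$ be finite and let $V$ be the set of maximizers of $H(z(t_0),\cdot)$. Assume that*
$$\sum_{i=1}^N\langle\partial_xH(z(t_0),v_i),f(z(t_0),v_i)-f(z(t_0),v_{i-1})\rangle>0$$
*for all $N\ge2$ and all distinct $v_1,\dots,v_N\in V$, with $v_0=v_N$. Then $u^*$ has finitely many switchings near $t_0$.*

*Proof.* (i) A jump of size $a$ contributes $(a^2+o(1))|\tau|$ to (3.2), which gives the first claim. If $u_i^*$ takes finitely many values, then $|\delta_\tau u_i^*|\le C|\delta_\tau u_i^*|^2$. So $u_i^*$ has bounded variation, and is a finite step function.

(ii) By continuity, $u^*(t)\in V$ almost everywhere near $t_0$. Denote the summand by $\gamma(v_{i-1},v_i)$. For small $c$, the weights $\gamma(v,v')-2c|v'-v|^2$ have nonnegative sums along all cycles. Let $\Pi(v')$ be the least total weight of a chain in $V$ ending at $v'$. Then $\Pi(v')-\Pi(v)\le\gamma(v,v')-2c|v'-v|^2$. After a smooth extension of $\Pi$, (C) holds near $t_0$ by continuity. ∎

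*Remark 3.5.* Estimate (3.2) implies that $u^*$ is locally in the Sobolev space $\mathrm H^a$ for every $a<1/2$. The power of $|\tau|$ cannot be raised as soon as $u^*$ has a jump.

*Remark 3.6.* The symmetry of $B$ is Goh's condition. It is automatic for one input. It also holds for any number of inputs if the fields $f_1,\dots,f_m$ commute and $F$ does not depend on $u$.

*Remark 3.7.* Both theorems fail for $\alpha=1$. Minimize $\frac12x(T)^2+\int_0^T(a(t)-x)u\,dt$ subject to $\dot x=u$, $x(0)=0$, $|u|\le1$. Then $B=1$ and (C) holds. The cost equals $\int au$, so $-\operatorname{sign}a$ is optimal, and a smooth function $a$ may change sign infinitely often near $t_0$.

## 4. Two examples.

### 4.1. A problem with an indefinite cross term.

Consider
$$\text{minimize }\ \varphi(x(T))+\int_0^T\big(F_0(x,t)+\langle Mx,u\rangle\big)dt,\qquad {}_{\rm c}\mathrm D^\alpha_{0+}[x]=f_0(x,t)+u,$$
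with $x(0)$ fixed, $\mathrm U=[-1,1]^n$ and $\mathcal C^3$ data. Let $M$ be symmetric with nonzero principal minors, as almost every symmetric matrix is. The final state is free, so we may take $p^0=-1$, and $B$ is a principal submatrix of $-M$.

Theorem 3.3 therefore applies at every $t_0\in(0,T)$, without any knowledge of the solution. Every optimal control satisfies (3.2) on compact subsets of $(0,T)$, and has there only finitely many jumps between $-1$ and $1$.

### 4.2. An extremal that switches near a Cantor set.

For $A>0$ and an integer $q\ge2$, consider
$$\begin{cases}\text{minimize}&\displaystyle\int_0^1\big(A(2-u)^q-\Gamma(1+\alpha)\,xu\big)\,dt,\\ \text{subject to}&{}_{\rm c}\mathrm D^\alpha_{0+}[x]=u,\quad x(0)=x_0,\quad u(t)\in\{2-2^{-i}:i\ge0\}\cup\{2\}.\end{cases}\tag{4.1}$$
Here $p^0=-1$ and $\partial_xH=\Gamma(1+\alpha)u$. Thus (C) holds everywhere, with $\Pi=\Gamma(1+\alpha)v^2/2$, and every optimal control satisfies (3.2). Extremals need not.

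**Proposition 4.1.** *Let $0<\alpha\le1/10$ and let $q$ be large enough. There are $A>0$, $x_0\in\mathbb R$ and a control satisfying the PMP for (4.1) whose switching times accumulate at every point of a Cantor set in $(0,1)$. The sum of the squares of its jumps is infinite near each point of this set.*

The proof is in Appendix B.2.

## 5. Conclusion.

The results are local in $(0,T)$, and do not exclude an accumulation of switchings at $0$ or $T$. They give nothing when $\partial_xH$ is independent of $u$, as for linear dynamics with a separated cost. In that case the relevant interaction has order at least $2\alpha$.

Two other questions remain open here. The first is whether symmetry can be dropped from Theorem 3.3. The second is whether Proposition 4.1 has an analogue for every $\alpha<1$, or with a finite control set.

## Appendix A. Proofs of Section 3.

We multiply $f$ and $F$ by a cutoff in $x$ that equals $1$ on a large ball. All trajectories are then global, and those close to $x^*$ are unchanged.

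### A.1. Proof of Theorem 3.1.

Fix $R\ge\|u^*\|_{\mathrm L^\infty}$ and $\xi_1,\dots,\xi_d\in\mathcal C_c^\infty(0,T)$. Let $\mathcal U$ be the set of $\mathrm U$-valued controls bounded by $R$, with the complete metric $\mathrm d(u,v)=\operatorname{meas}\{u\ne v\}$.

For $b=(b^0,b^1,\dots,b^d)$ in a small closed ball of $\mathbb R^n\times\mathbb R^d$, put $\Theta=\mathrm{id}+\sum b^i\xi_i$. Let $x$ be the trajectory of $u\circ\Theta^{-1}$ starting at $x^*(0)+b^0$, and let $Y(u,b)\in\mathbb R^{1+j}$ consist of its cost and of $g(x(0),x(T))$. The function $X=x\circ\Theta$ solves
$$X(t)=X(0)+\int_0^tk(\Theta(t)-\Theta(r))\,\Theta'(r)\,f(X(r),u(r),\Theta(r))\,dr.\tag{A.1}$$
This kernel is $k(t-r)$ times a smooth function of $(t,r,b)$, and the cost transforms in the same way. By the implicit function theorem, $X$ and $Y$ are $\mathcal C^2$ in $b$. They are continuous in $(u,b)$, together with these derivatives, by the Gronwall lemma and the bound $\int_Ek\le C(\operatorname{meas}E)^\alpha$.

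Given $\lambda\in\mathrm L^1$ and $\eta\in\mathbb R^n$, let $\nu$ be the measure $\lambda\,dt$ plus the mass $\eta$ at $T$. Put
$$P(r)=\int k(\Theta(t)-\Theta(r))\,\Theta'(t)\,d\nu(t),\qquad Z=(X,P,\Theta).$$
Integrating (A.1) against $\Theta'd\nu$ gives
$$\mathcal L=\ell(X(0),X(T))-\langle\eta,X(T)-X(0)\rangle+\int_0^T\Theta'\big[H(Z,u)-\langle\lambda,X-X(0)\rangle\big]dt.\tag{A.2}$$

*Penalization.* Let $J^*$ be the optimal cost and $\mathcal S_\varepsilon=(-\infty,J^*-\varepsilon]\times\mathrm C$. The function
$$\mathcal J(u)=\min_b\big[\operatorname{dist}(Y(u,b),\mathcal S_\varepsilon)+\sqrt\varepsilon\,|b|^2\big]$$
is continuous and nonnegative on $\mathcal U$, and $\mathcal J(u^*)\le\varepsilon$. Ekeland's principle [8] gives $u_\varepsilon$ such that
$$\mathcal J(u_\varepsilon)\le\varepsilon,\qquad \mathrm d(u_\varepsilon,u^*)\le\sqrt\varepsilon,\qquad \mathcal J(u)\ge\mathcal J(u_\varepsilon)-\sqrt\varepsilon\,\mathrm d(u,u_\varepsilon)\quad\text{for all }u\in\mathcal U.$$
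Let $b_\varepsilon$ attain the minimum for $u_\varepsilon$. Then $|b_\varepsilon|^2\le\sqrt\varepsilon$. For small $\varepsilon$, optimality shows that $Y(u_\varepsilon,b_\varepsilon)\notin\mathcal S_\varepsilon$. Let $y_\varepsilon$ be its projection on $\mathcal S_\varepsilon$, and let $(p^0_\varepsilon,\Psi_\varepsilon)$ be the unit vector along $y_\varepsilon-Y(u_\varepsilon,b_\varepsilon)$. Along a subsequence it converges to a unit vector $(p^0,\Psi)$ that satisfies the sign and normal cone conditions.

*Variations of $b$.* The point $b_\varepsilon$ is an interior minimum of $|Y(u_\varepsilon,b)-y_\varepsilon|+\sqrt\varepsilon|b|^2$. Hence the gradient of $\langle(p^0_\varepsilon,\Psi_\varepsilon),Y(u_\varepsilon,\cdot)\rangle$ at $b_\varepsilon$ tends to zero. Its Hessian is at most $2\sqrt\varepsilon\,\mathrm{Id}$ on $\ker\partial_bY$, a subspace of codimension at most $j+1$.

In the limit, $\partial_b\mathcal L=0$ and $\partial_b^2\mathcal L$ has at most $j+1$ positive eigenvalues. By (A.2), the equality $\partial_{b^0}\mathcal L=0$ is (ii). We also obtain (iii) on the span of the $\xi_i$.

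*Needle-like variations.* Let $\tilde u_\varepsilon=u_\varepsilon\circ\Theta_\varepsilon^{-1}$. Define $H_\varepsilon$ and $z_\varepsilon$ from its trajectory and from $(p^0_\varepsilon,\Psi_\varepsilon)$ as in (3.1). Replace $\tilde u_\varepsilon$ on $[t,t+\varrho]\subset(0,T)$ by a value $v\in\mathrm U$ with $|v|\le R$.

By the Gronwall lemma, the trajectory changes by $O(\varrho^\alpha)$ uniformly, and by $O(\varrho)$ both in $\mathrm L^1$ and uniformly near $T$. So $Y$ changes by $O(\varrho)$. By (A.2) with $\Theta=\mathrm{id}$, the Lagrangian changes by
$$\int_t^{t+\varrho}\big[H_\varepsilon(z_\varepsilon,v)-H_\varepsilon(z_\varepsilon,\tilde u_\varepsilon)\big]+o(\varrho).$$
Ekeland's inequality bounds this change above by $C\sqrt\varepsilon\,\varrho+o(\varrho)$. Therefore $H_\varepsilon(z_\varepsilon,v)\le H_\varepsilon(z_\varepsilon,\tilde u_\varepsilon)+C\sqrt\varepsilon$ almost everywhere.

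Now $\tilde u_\varepsilon\to u^*$ in measure and $z_\varepsilon\to z$ locally uniformly on $[0,T)$. Using a countable dense set of values $v$, we obtain (i) over $\mathrm U\cap\{|v|\le R\}$.

For given $R$ and $\xi_1,\dots,\xi_d$, the unit multipliers with these properties form a nonempty compact set. It decreases when $R$ or the family $(\xi_i)$ increases. All these sets thus have a common element, which proves the theorem. ∎

### A.2. The second variation.

Along the optimal solution write $\partial_zH=(\lambda,f,h)$, and take $\lambda,\eta$ from (3.1). Differentiate (A.2) twice at $b=0$, with $\Theta=\mathrm{id}+b\xi$. The terms containing $\ddot X$ or $\xi'\dot X$ cancel by (3.1). Moreover,
$$\frac{d^2}{db^2}\Big[k(\Theta(t)-\Theta(r))\,\Theta'(t)\Theta'(r)\Big]_{b=0}=-\partial_t\partial_r\Big[k(t-r)\big(\xi(t)-\xi(r)\big)^2\Big].$$
Hence
$$Q(\xi)=\partial_2^2\ell(\dot X(T),\dot X(T))+\int_0^T\partial_z^2H(\dot Z,\dot Z)\,dt+\int_0^T(\xi^2)'h\,dt+\mathcal K\big[k(t-r)(\xi(t)-\xi(r))^2\big],\tag{A.3}$$
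where
$$\mathcal K[L]=-\iint_{r<t}\partial_t\partial_rL(t,r)\,\langle d\nu(t),f(r)\rangle\,dr .$$
Here $\dot Z=(\dot X,\dot P,\xi)$ is given by
$$\dot X=\mathrm I_+[\partial_xf\,\dot X+\xi\,\partial_tf]+\Omega,\qquad \Omega(t)=-\int_0^t\partial_r\big[k(t-r)(\xi(t)-\xi(r))\big]f(r)\,dr,$$
$$\dot P(r)=\int_{t>r}\partial_t\big[k(t-r)(\xi(t)-\xi(r))\big]d\nu(t).$$
All these kernels are $O((t-r)^{\alpha-1})$. For complex $\xi$ we set $Q(\xi)=Q(\operatorname{Re}\xi)+Q(\operatorname{Im}\xi)$.

### A.3. A crucial inequality.

Choose $s\in(\alpha/2,\min(\alpha,1/2))$ such that $\kappa=2s-\alpha$ is irrational. Then $0<\kappa<\min(s,1-\alpha)$. Let $I$ be a small open interval around $t_0$, and write $u=u^*$.

Both theorems are proved by induction. Let $\theta\in\{0,\kappa,2\kappa,\dots\}$ with $\theta<1$, and put $\theta'=\min(1,\theta+\kappa)$. Note that $\theta+\kappa\neq1$. We show that
$$u\in\mathcal B^{\theta/2}(I)\ \Longrightarrow\ u\in\mathcal B^{\theta'/2}(I).\tag{A.4}$$
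The hypothesis is trivial for $\theta=0$, and finitely many steps give (3.2).

Assume that $u\in\mathcal B^{\theta/2}(I)$. The state and adjoint equations, and repeated use of Section 2, give
$$\lambda,f,h\in\mathcal B^{\theta/2}(I),\qquad z\in\mathcal B^{\theta/2+s}(I).\tag{A.5}$$
Fix $0\le\chi\in\mathcal C_c^\infty(I)$ and define
$$S(\tau)=\int\langle(\chi\lambda)(t+\tau),\delta_\tau(\chi f)(t)\rangle\,dt,\qquad w(y)=(1-\alpha)\,y^{\alpha-3}\Big(1-(1+y^2)^{-\frac{1+\alpha}2}\Big).$$
The function $S$ is bounded and continuous, and $S(0)=0$. The weight $w$ is positive, and $(1+y)w$ is integrable on $(0,\infty)$.

**Proposition A.1.** *For $0<\varepsilon\le1$,*
$$\Sigma(\varepsilon):=\int_0^\infty S(\varepsilon y)\,w(y)\,dy\le C\varepsilon^{\theta'}.$$

*Proof.* We test $Q$ on $\xi_N=\chi e_N$, where $e_N(t)=e^{iNt}$, and average over $N$.

*Step 1: the weights.* With $\gamma=(1-\alpha)/2$, combine the formulas
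$$a^\gamma=c\int_0^\infty(1-e^{-\varrho a})\varrho^{-1-\gamma}d\varrho,\qquad 1-e^{-\varrho\tau^2}=\frac1{\sqrt{\pi\varrho}}\int_0^\infty(1-\cos N\tau)e^{-N^2/4\varrho}dN .$$
They give
$$(\varepsilon^2+\tau^2)^\gamma-\varepsilon^{2\gamma}=\int_0^\infty(1-\cos N\tau)\,\mu_\varepsilon(N)\,dN,\qquad 0\le\mu_\varepsilon(N)\le CN^{\alpha-2}e^{-\varepsilon N/2}.\tag{A.6}$$
The bound uses $N^2/(8\varrho)+\varrho\varepsilon^2\ge\varepsilon N/2$. We also note that
$$\sum_{R=1,2,4,\dots}R^{1-\theta-\kappa}e^{-\varepsilon R/2}\le C\varepsilon^{\theta'-1}.\tag{A.7}$$

*Step 2: the variation vectors.* Take any $T'<T$ to the right of $\operatorname{supp}\chi$, and put $\|y\|_*=\|y\|_{\mathrm L^2(0,T)}+\sup_{[T',T]}|y|$. Let $\dot Z_N$ be associated with $\xi_N$. We claim that
$$\frac1R\int_R^{2R}\|\dot Z_N\|_*^2\,dN\le CR^{2-\theta-2s}\qquad(R\ge1).\tag{A.8}$$

In the sense of distributions, $\Omega=\xi\,(k*f')-k*(\xi f')$. Let $G=\chi f'$. By (A.5), $\int_{|\zeta|\le R}|\hat G|^2\le CR^{2-\theta}$. We have
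$$\Omega_N=e_N\Omega_0+\big[e_N(k*G)-k*(e_NG)\big],$$
and $\Omega_0$ is bounded. The squared $\mathrm L^2(0,T)$ norm of the bracket is at most
$$C\int|K(\zeta)-K(\zeta+N)|^2\,|\hat G(\zeta)|^2d\zeta .$$
On $[T',T]$ we have $\Omega_N=-k*(e_NG)$, and the kernel is smooth there. So the square of the supremum is at most $C\int\langle\zeta+N\rangle^{-4}|\hat G(\zeta)|^2d\zeta$.

Average these two multipliers over $N\in[R,2R]$. Since $2s<1$, both averages are bounded by $C\langle\zeta\rangle^{-2s}$ for $|\zeta|\le4R$, and by $CR^2|\zeta|^{-2-2s}$ for $|\zeta|>4R$. Dyadic summation gives (A.8) for $\Omega_N$.

As $T'$ was arbitrary, the Gronwall lemma gives (A.8) for $\dot X_N$. The argument for $\dot P=\xi\,\mathrm I_-\nu'-\mathrm I_-(\xi\nu')$ is the same with $G=\chi\lambda'$, and $\dot P_N$ vanishes on $[T',T]$. This proves the claim.

From (A.6)–(A.8) we obtain
$$\int_1^\infty\big(1+\|\dot Z_N\|_*^2\big)\mu_\varepsilon(N)\,dN\le C\varepsilon^{\theta'-1}.\tag{A.9}$$

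*Step 3: the index condition.* Let $\psi_1,\dots,\psi_d$, with $d\le j+1$, be a $Q$-orthonormal basis of a maximal subspace on which $Q$ is positive definite. Then $Q\le0$ on the $Q$-orthogonal complement, so
$$Q(\xi)\le\sum_i|Q(\psi_i,\xi)|^2 .$$
The function $\partial_z^2H$ is bounded away from $T$. Near $T$ only the integrable block $\partial_x^2H$ occurs in (A.3). Polarizing (A.3) therefore gives
$$Q(\psi_i,\xi_N)=O(\|\dot Z_N\|_*)+\int\xi_N'\,g_i ,$$
where, with $L(t,r)=k(t-r)(\psi_i(t)-\psi_i(r))$,
$$\begin{aligned}g_i(a)={}&\psi_i(a)h(a)-\Big\langle\lambda(a),\int_0^a\partial_rL(a,r)f(r)\,dr\Big\rangle+\Big\langle\int_{t>a}\partial_tL(t,a)\,d\nu(t),f(a)\Big\rangle\\&-\iint_{r<a<t}\partial_t\partial_rL\,\langle d\nu(t),f(r)\rangle\,dr .\end{aligned}$$
The three integrals are locally $\alpha$-Hölder in $a$. For the last one this follows from $|\partial_t\partial_rL|\le C(t-r)^{\alpha-2}$. Hence $g_i\in\mathcal B^{\min(\theta/2,\alpha)}(I)$.

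Now $|\int\xi_N'g_i|\le C+N|\widehat{\chi g_i}(-N)|$, and
$$\int_R^{2R}N^\alpha|\widehat{\chi g_i}(-N)|^2dN\le CR^{\alpha-\min(\theta,2\alpha)}.$$
The exponent is either $-\alpha$ or $\alpha-\theta<1-\theta-\kappa$. By (A.7) and (A.9),
$$\int_1^\infty Q(\xi_N)\,\mu_\varepsilon(N)\,dN\le C\varepsilon^{\theta'-1}.\tag{A.10}$$

*Step 4: the principal term.* For $\xi=\xi_N$, the first three terms of (A.3) are $O(1+\|\dot Z_N\|_*^2)$, because $|\xi_N|^2=\chi^2$. In the last term we use
$$|\xi_N(t)-\xi_N(r)|^2=(\chi(t)-\chi(r))^2+2\chi(t)\chi(r)\big(1-\cos N(t-r)\big).$$
The first summand contributes $O(1)$. The second contributes $O(N^2)$, so its integral against $\mu_\varepsilon$ converges absolutely, and the part $N\le1$ is $O(1)$. Thus (A.6), (A.9) and (A.10) give
$$\mathcal K\big[\chi(t)\chi(r)\Phi_\varepsilon(t-r)\big]\le C\varepsilon^{\theta'-1},$$
where $\Phi_\varepsilon(\tau)=\Phi(\tau/\varepsilon)$ and $\Phi(y)=y^{\alpha-1}\big((1+y^2)^\gamma-1\big)$.

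The functions $\Phi$ and $y\Phi'$ are bounded, and $\chi'(t)\chi(r)-\chi(t)\chi'(r)=O(t-r)$. Hence
$$-\partial_t\partial_r\big[\chi(t)\chi(r)\Phi_\varepsilon(t-r)\big]=\chi(t)\chi(r)\Phi_\varepsilon''(t-r)+O(1).$$
Since $\int_0^\infty\Phi_\varepsilon''=0$, we get
$$-\int_0^\infty\Phi_\varepsilon''(\tau)S(\tau)\,d\tau\le C\varepsilon^{\theta'-1}.$$

A direct computation gives $\Phi'(y)=yw(y)$. Thus $\Sigma(\varepsilon)=\int_0^\infty S(\tau)\Phi'(\tau/\varepsilon)\,d\tau/\tau$, and the left-hand side above is $\Sigma'(\varepsilon)$. Since $\Sigma(0+)=0$, integration in $\varepsilon$ ends the proof. ∎

**Lemma A.2.** *Let $\Pi$ be any $\mathcal C^2$ function, and put*
$$\gamma(z;v,v')=\langle\partial_xH(z,v'),f(z,v')-f(z,v)\rangle-\Pi(z,v')+\Pi(z,v).$$
*Then, as $\tau\to0$ with either sign,*
$$S(\tau)=\int\chi(t)^2\,\gamma\big(z(t);u(t),u(t+\tau)\big)\,dt+O(|\tau|^{\theta'}).$$

*Proof.* Let $\Lambda=(\partial_zf)^\top\lambda-\partial_z\Pi$, evaluated along $(z,u)$. Taylor's formula in $z$ gives
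$$\langle\lambda(t+\tau),\delta_\tau f\rangle=\gamma\big(z;u(t),u(t+\tau)\big)+\delta_\tau[\Pi(z,u)]+\langle\Lambda,\delta_\tau z\rangle+O\big(|\delta_\tau z|(|\delta_\tau z|+|\delta_\tau u|)\big).$$
Multiply by $\chi^2$ and integrate. The left-hand side becomes $S(\tau)+O(\tau)$, and the second term on the right becomes $O(\tau)$. The remainder is $O(|\tau|^{\theta+s})$ by (A.5).

The remaining term $A(\tau)=\int\langle\chi^2\Lambda,\delta_\tau z\rangle$ satisfies
$$A(2\tau)-2A(\tau)=\int\langle\delta_{-\tau}(\chi^2\Lambda),\delta_\tau z\rangle=O(|\tau|^{\theta+\kappa}).$$
Divide by $2\tau$ and sum over dyadic multiples of $\tau$. This gives $A(\tau)=O(|\tau|^{\theta'})$. ∎

### A.4. Proof of Theorem 3.2.

Let $\omega(\tau)=\|\delta_\tau(\chi u)\|_{\mathrm L^2}^2$. By (C) and Lemma A.2,
$$S(\tau)\ge c\,\omega(\tau)-C\tau^{\theta'}$$
for small $\tau>0$. This extends to all $\tau>0$ because $S$ and $\omega$ are bounded. Proposition A.1 then gives $\int_1^3\omega(\varepsilon y)\,dy\le C\varepsilon^{\theta'}$.

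Average the inequality $\omega(\varepsilon)\le2\omega(\varepsilon y)+2\omega(\varepsilon y+\varepsilon)$ over $y\in[1,2]$. We obtain $\omega(\varepsilon)\le C\varepsilon^{\theta'}$. Since $\chi$ is arbitrary, (A.4) holds. ∎

### A.5. Proof of Theorem 3.3.

Shrink $I$ so that the inactive components of $u$ are constant on it, and absorb them into $f_0$ and $H_0$. Here $S$ has no sign. We replace it by
$$D(\tau)=\int\chi(t)\chi(t+\tau)\,\langle\delta_\tau\sigma,\delta_\tau u\rangle\,dt ,$$
which is even in $\tau$ and nonnegative by the maximization condition.

*Step 1: $S$ is almost even.* Take
$$\Pi(z,v)=\sum_lv_l\langle\partial_xH_0,f_l\rangle+\tfrac12\sum_{i,l}v_iv_l\langle\partial_xH_i,f_l\rangle .$$
Since $B(t)$ is symmetric, Lemma A.2 reads
$$S(\tau)=\tfrac12\int\chi^2\langle B\delta_\tau u,\delta_\tau u\rangle\,dt+O(|\tau|^{\theta'}).$$
Changing $\tau$ into $-\tau$ only translates $\chi^2B$ in this integral. By (A.5), the odd part $S_o$ of $S$ therefore satisfies $|S_o(\tau)|\le C|\tau|^{\theta'}$, first for small $\tau$ and then for all $\tau$.

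The even part is
$$S_e(\tau)=\int(1-\cos\zeta\tau)\,\mathfrak s(\zeta)\,d\zeta,\qquad \mathfrak s=\frac1{2\pi}\operatorname{Re}\langle\widehat{\chi\lambda},\widehat{\chi f}\rangle\in\mathrm L^1\cap\mathrm L^\infty .$$

*Step 2: comparison of $D$ and $S$.* Expand $H(z(t+\tau),v)-H(z(t),v)$ for $v=u(t+\tau)$ and for $v=u(t)$, and subtract. This gives
$$\langle\delta_\tau\sigma,\delta_\tau u\rangle=\langle\delta_\tau\lambda,\delta_\tau x^*\rangle+\langle\delta_\tau f,\delta_\tau p\rangle+\tau\,\delta_\tau h+O(|\delta_\tau z|^2).$$
The last two terms contribute $O(|\tau|^{\theta+2s})=O(|\tau|^{\alpha+\theta'})$ to $D$. For the first two we use the identity
$$\langle\delta_\tau(\chi a),\delta_\tau(\chi b)\rangle=\chi(t)\chi(t+\tau)\langle\delta_\tau a,\delta_\tau b\rangle+\delta_\tau\chi\;\delta_\tau(\chi\langle a,b\rangle),$$
whose last term has integral $O(\tau^2)$.

The commutators $\chi x^*-\mathrm I_+(\chi f)$ and $\chi p-\mathrm I_-(\chi\lambda)$ are locally $\mathcal C^{1,\alpha}$ on $(0,T)$, because their kernels are $(t-r)^\alpha$ times a smooth function. Their second differences are thus $O(|\tau|^{1+\alpha})$. Summation by parts yields
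$$\begin{aligned}D(\tau)&=2\int\langle\delta_\tau(\chi\lambda),\delta_\tau\mathrm I_+(\chi f)\rangle\,dt+O(|\tau|^{\alpha+\theta'})\\&=2\int_0^\infty k(y)\big[S(y+\tau)+S(y-\tau)-2S(y)\big]dy+O(|\tau|^{\alpha+\theta'}).\end{aligned}$$
Since $\alpha+\theta'<2$, the contribution of $S_o$ is bounded by
$$C\int_{\mathbb R}|k(y+\tau)+k(y-\tau)-2k(y)|\,|y|^{\theta'}dy=C'|\tau|^{\alpha+\theta'}.$$
By Plancherel's theorem, the contribution of $S_e$ is $4\cos(\pi\alpha/2)E(\tau)$, where
$$E(\tau)=\int|\zeta|^{-\alpha}(1-\cos\zeta\tau)\,\mathfrak s(\zeta)\,d\zeta .$$
Both $D$ and $E$ are bounded, so $E(\tau)=cD(\tau)+O(|\tau|^{\alpha+\theta'})$ for all $\tau$.

Let $\rho$ be the positive function of Lemma B.1. By that lemma, Step 1 and Proposition A.1,
$$\varepsilon^{-\alpha}\int_0^\infty E(\varepsilon y)\rho(y)\,dy=\int_0^\infty S_e(\varepsilon y)w(y)\,dy\le C\varepsilon^{\theta'}.$$
Since $D\ge0$, it follows that $\int_1^2D(\varepsilon y)\,dy\le C\varepsilon^{\alpha+\theta'}$. By dyadic summation and the boundedness of $D$,
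$$\int_{|\tau|\le\varepsilon}D(\tau)\,d\tau\le C\varepsilon^{1+\alpha+\theta'}\qquad\text{for all }\varepsilon>0.\tag{A.11}$$

*Step 3: $D$ controls the oscillation of $u$.* For $I$ small, every complex vector $y$ satisfies
$$\sum_i|y_i|\,|(B(t)y)_i|\ge c|y|^2\qquad(t\in I).\tag{A.12}$$
Indeed, if the sum vanished at $t_0$ for some $y\ne0$, the principal submatrix indexed by the support of $y$ would be singular.

Let $\phi$ be a Schwartz function with $\hat\phi=1$ on $[1,2]$ and $\operatorname{supp}\hat\phi\subset[1/2,4]$. Let $\tilde\phi$ have Fourier transform $\zeta^\alpha\hat\phi(\zeta)$, and put $a=|\phi|+|\tilde\phi|$. With $\phi_\varepsilon=\varepsilon^{-1}\phi(\cdot/\varepsilon)$, and likewise for $\tilde\phi$ and $a$, define
$$\mathsf Pg=\phi_\varepsilon*(\chi g),\qquad\tilde{\mathsf P}g=\tilde\phi_\varepsilon*(\chi g),\qquad\mathsf Ag=a_\varepsilon*(\chi g).$$
We work on a compact interval $J$ interior to $\{\chi=1\}$, and omit errors that are smaller than every power of $\varepsilon$.

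On $J$, the operator $\tilde{\mathsf P}$ annihilates affine functions of $t$, and
$$\varepsilon^{-\alpha}\tilde{\mathsf P}x^*=e^{-i\pi\alpha/2}\,\mathsf Pf,\qquad\varepsilon^{-\alpha}\tilde{\mathsf P}p=e^{i\pi\alpha/2}\,\mathsf P\lambda .$$
Expand $H_i(z)$ to first order at $z(t)$, and freeze the coefficients of $f$ and $\lambda$ at $z(t)$. We find
$$\varepsilon^{-\alpha}\tilde{\mathsf P}\sigma=\big(e^{-i\pi\alpha/2}B+e^{i\pi\alpha/2}B^\top\big)\mathsf Pu+e=2\cos(\pi\alpha/2)\,B\,\mathsf Pu+e .$$
Because $|\delta_\tau z|^2\le C|\tau|^\alpha|\delta_\tau z|$, the error $e(t)$ is bounded by $C\int a_\varepsilon(\tau)\langle\tau/\varepsilon\rangle|\delta_{-\tau}z(t)|\,d\tau$, the integral being over small $\tau$. By (A.5), $\|e\|_{\mathrm L^2(J)}^2\le C\varepsilon^{\theta'}$. Then (A.12) gives
$$|\mathsf Pu|^2\le C\varepsilon^{-\alpha}\sum_i|\mathsf Pu_i|\,|\tilde{\mathsf P}\sigma_i|+C|e|^2 .$$

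The operator $\mathsf P$ annihilates constants and $1\pm u_i\ge0$. Hence $|\mathsf Pu_i|\le\mathsf A(1\pm u_i)$ for both signs. Also $|\tilde{\mathsf P}\sigma_i|\le\mathsf A\sigma_i^++\mathsf A\sigma_i^-$. Using $\sigma_iu_i=|\sigma_i|$, we obtain
$$\begin{aligned}\sum_i|\mathsf Pu_i|\,|\tilde{\mathsf P}\sigma_i|&\le\sum_i\big[\mathsf A\sigma_i^+\,\mathsf A(1-u_i)+\mathsf A\sigma_i^-\,\mathsf A(1+u_i)\big]\\&=\frac12\iint a_\varepsilon(t-r)a_\varepsilon(t-r')\chi(r)\chi(r')\langle\sigma(r)-\sigma(r'),u(r)-u(r')\rangle\,dr\,dr'.\end{aligned}$$
The integral in $t$ of the last expression is an average of $D$ against a rapidly decreasing kernel of scale $\varepsilon$. By (A.11) it is $O(\varepsilon^{\alpha+\theta'})$. Thus $\|\mathsf Pu\|_{\mathrm L^2(J)}^2\le C\varepsilon^{\theta'}$.

If $\chi_1$ is smooth and supported in $J$, then $\phi_\varepsilon*(\chi_1u)=\chi_1\mathsf Pu+O(\varepsilon)$ in $\mathrm L^2$. Therefore $\int_{1/\varepsilon}^{2/\varepsilon}|\widehat{\chi_1u}|^2\le C\varepsilon^{\theta'}$. Since $u$ is real, dyadic summation gives (A.4). ∎

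## Appendix B. Two technical results.

### B.1. A positive kernel.

**Lemma B.1.** *There is a function $\rho$ on $(0,\infty)$, locally bounded below by positive constants, such that $\int_0^\infty y^{a+\alpha}\rho(y)\,dy<\infty$ for $0<a<2$ and*
$$\int_0^\infty(1-\cos\zeta y)\,w(y)\,dy=|\zeta|^{-\alpha}\int_0^\infty(1-\cos\zeta y)\,\rho(y)\,dy\qquad(\zeta\ne0).$$

*Proof.* For $0<a<2$, set
$$M(a)=\Gamma\Big(1+\frac{a+\alpha}2\Big)\cdot\Gamma\Big(\frac{3-a}2\Big)\cdot\frac{\Gamma(1-\frac a2)}{\Gamma(2-\frac{a+\alpha}2)}\cdot\frac{\Gamma(\frac{1+a+\alpha}2)}{\Gamma(\frac{3+a}2)}\cdot\Big(1+\frac1a\Big).$$
Each factor has the form $\int y^a\,dm(y)$ for a positive measure $m$. The first two are Gamma integrals. The next two are multiples of Beta integrals with second parameter $1-\alpha/2$. The last corresponds to a unit mass at $1$ plus $\mathbf 1_{(0,1)}\,dy/y$.

The multiplicative convolution of these five measures has a density that is locally bounded below by positive constants, because the first one has such a density. Write it as $y^\alpha\rho_0(y)$.

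Recall that
$$c(a):=\int_0^\infty(1-\cos\zeta)\zeta^{-1-a}d\zeta=\frac{\sqrt\pi\,\Gamma(1-\frac a2)}{a\,2^a\,\Gamma(\frac{1+a}2)}.$$
For $0<a<2-\alpha$, an integration by parts gives
$$\int_0^\infty y^aw(y)\,dy=\frac{(1-\alpha^2)\,\Gamma(\frac{a+\alpha}2)\,\Gamma(\frac{3-a}2)}{2\,(2-a-\alpha)\,\Gamma(\frac{3+\alpha}2)} .$$
Hence $c(a)\int y^aw=C_\alpha\,c(a+\alpha)M(a)$, with $C_\alpha>0$ independent of $a$. Take $\rho=C_\alpha\rho_0$. By Tonelli's theorem, both sides of the asserted identity have the same finite integral against $\zeta^{-1-a}d\zeta$ for all $a\in(0,2-\alpha)$. Uniqueness of the Mellin transform concludes the proof. ∎

### B.2. Proof of Proposition 4.1.

Put $\delta=2^{1-q}$ and $u_i=2-2^{-i}$. Constants depend only on $\alpha$, and $\delta$ is small. The Hamiltonian is $\sigma u-A(2-u)^q$, where
$$\sigma(t)=\Gamma(1+\alpha)x_0+\alpha\int_0^1|t-t'|^{\alpha-1}u(t')\,dt'.$$
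Let $c_i=-A(2^q-1)\delta^i$. By convexity, $u_i$ is a maximizer whenever $c_i\le\sigma\le c_{i+1}$.

Let $V(y)=\alpha\int_{-1/2}^{1/2}|y-y'|^{\alpha-1}dy'$. This function is even and decreases with $|y|$. It satisfies $V''(0)<0$, $V(\pm\frac12)=1$, and
$$|V(y)-1|\ge c\min\big(1,\big||y|-\tfrac12\big|\big).$$
Choose $A$ so that $c_{i+1}-c_i=d\,\delta^i$, where $d=V(0)-1+\delta/2$, and put
$$R(\varrho,y)=\frac{d-\varrho(V(y)-1)}{\delta}.$$
If $|\varrho-1|\le\delta^{5/4}$, then $R\ge1/4$, and $R(\varrho,y)=1$ has a unique positive root $y_\varrho\asymp\delta^{1/2}$. Near this root, $|V'|\asymp\delta^{1/2}$.

*A tree of intervals.* Let $r=(2\delta)^{1/\alpha}=O(\delta^{10})$ and $N=\lceil\delta^7/r\rceil$. An interval $I$ of generation $i$ has length $r^i\varrho_I^{1/\alpha}$, and carries the affine coordinate $y$ in which it is $[-\frac12,\frac12]$. Its *window* is the set $|y|\le\delta^{-5}/4$. The root is $[0,1]$, with $\varrho=1$.

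Each $I$ has $2N$ children $J$, whose centers and sizes are given by
$$y_J=\zeta_I\pm\big(y_{\varrho_I}+l\delta^2/N\big)\quad(1\le l\le N),\qquad\varrho_J=R(\varrho_I,y_J)+\epsilon_J .$$
The parameters $\zeta_I,\epsilon_J\in[-\delta^2,\delta^2]$ are to be determined. Inductively, $|\varrho_J-1|\le C\delta^{3/2}\le\delta^{5/4}$. The spacing $\delta^2/N$ is equivalent to $r\delta^{-5}$, so the windows of the children are disjoint and lie in $|y|\le C\delta^{1/2}$.

Define $u=\sum_I2^{-i(I)}\mathbf 1_I$, where $i(I)$ is the generation of $I$. In the coordinate of an interval $I$ of generation $i$, write
$$\sigma=\delta^i\big[\varrho_IV+A_I+B_I\big],$$
where $A_I\ge0$ is due to the descendants of $I$ and $B_I$ collects the remaining terms. In this coordinate, the descendants form a density $\tilde u=2^i(u-u_i)$ on $I$ of mass $O(\delta^7)$. Generations after the children account for $O(\delta^{14})$ of this mass. Uniformly in the parameters:

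(a) $|A_I|+|A_I'|\le C\delta^7$ for $|y|\ge1/4$.

(b) At any point, the children whose windows miss that point contribute to $A_I$, with their descendants, at most $C\sum_{l\le2N}r(l\delta^2/N)^{\alpha-1}\le C\delta^5$.

(c) $|B_I'|\le C\delta^{19/2}$ on the window of $I$.

To prove (c), note that $B_I$ is constant for the root. If $|B_I'|\le\delta^{1/2}$ and $J$ is a child of $I$, then $\varrho_IV+B_I$ contributes $O(r\delta^{-1/2})$ to $B_J'$. The siblings of $J$ and their descendants contribute $O\big(\sum_l(l\delta^{-5})^{\alpha-2}\big)$. Both quantities are $O(\delta^{19/2})$, because $\alpha\le1/10$.

*Choice of the parameters.* Let $\delta^i\mathcal F_I$ be the value of $\sigma$ at the right endpoint of $I$ minus its value at the left endpoint. By (c),
$$\mathcal F_I=-\varrho_I\int V'\tilde u+O(\delta^{19/2})=\frac r2\varrho_I^{1-1/\alpha}\sum_JG(y_J)+O(\delta^{19/2}),$$
where $G=-V'\,R(\varrho_I,\cdot)^{1/\alpha}$. The function $G$ is odd, and $G'\ge c$ near $\pm y_{\varrho_I}$. Pairing left and right children, we get $\pm\mathcal F_I\ge c\delta^9$ when $\zeta_I=\pm\delta^2$.

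Let $m_I$ be the mean of $\sigma$ at the two endpoints of $I$. For a child $J$ of $I$, estimates (a)–(c) give
$$\mathcal G_J:=\delta^{-i-1}\big[(m_J-c_{i+1})-(m_I-c_i)\big]=\varrho_J-R(\varrho_I,y_J)+O(\delta^4)=\epsilon_J+O(\delta^4).$$
Hence $\pm\mathcal G_J>0$ when $\epsilon_J=\pm\delta^2$.

The functions $\mathcal F_I$ and $\mathcal G_J$ do not depend on $x_0$. They are continuous in the product topology, since the series defining $\sigma$ converges uniformly. Apply the Schauder–Tychonoff theorem to the map $(\zeta,\epsilon)\mapsto(\zeta-\mathcal F,\epsilon-\mathcal G)$, followed by projection of each coordinate on $[-\delta^2,\delta^2]$. Because of the signs found above, all $\mathcal F_I$ and $\mathcal G_J$ vanish at a fixed point.

Choose $x_0$ so that $m_{[0,1]}=c_0$. Then $\sigma=c_i$ at both endpoints of every interval of generation $i$.

*The maximization condition.* On the part $|y|\ge1/4$ of the window of $I$, estimates (a) and (c) give
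$$\delta^{-i}(\sigma-c_i)=\varrho_I(V-1)+O\big(\delta^7\big||y|-\tfrac12\big|\big).$$
This has the sign of $\frac12-|y|$, since $\delta^7\delta^{-5}$ is small. For $|y|\le1/4$ we have $\sigma>c_i$, because $A_I\ge0$. Thus $\sigma\ge c_i$ on $I$, and $\sigma<c_i$ on the rest of its window.

Consider a point of $I$ that lies in no child, so that $u=u_i$ there. If it lies in the window of a child, we have just seen that $\sigma<c_{i+1}$. Otherwise (b) gives $\delta^{-i}(c_{i+1}-\sigma)\ge\delta/4-O(\delta^5)>0$. In both cases $u$ maximizes the Hamiltonian.

The remaining points belong to intervals of every generation, and form a Cantor set of measure zero. Hence $u$ satisfies the PMP.

Every neighborhood of a point of this set contains an interval of the tree, say of generation $i$. For each $l\ge1$, this interval contains $2(2N)^l$ jumps of size $2^{-i-l}$. Since $N\ge2$, the sum of their squares diverges. ∎
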